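# On Bellman Completeness and the Cost of Moving the Agent-Environment Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-processing step in reinforcement learning (RL) can be assigned to the environment or to the agent. We ask whether this choice affects the sample complexity that Bellman completeness guarantees, and show that it can do so exponentially. We construct a function class with two actions, horizon $H$ and log-cardinality $O(H^2)$ such that 384 episodes suffice in every MDP for which the class is complete. When a step that discards one bit is moved into the agent, every algorithm needs $2^{\Omega(H)}$ episodes, although the class is still exactly complete and the learner may reset to visited states. The upper bound tolerates inverse-polynomial inherent Bellman error, and the jump can be placed at any number of merged states. Consequently, no dimension that ignores duplicated states characterizes learnability under completeness, and some classical guarantees have no boundary-invariant counterpart of the kind proposed by Jiang (2019).

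## 1 Introduction

Many guarantees in RL have the same form: if a function class $\mathcal F$ is closed under the Bellman update, or *complete*, then a certain number of episodes is enough to find a good policy. Jiang (2019) observed that the premise depends on a modelling convention. When a state $x$ is pre-processed into $\phi(x)$ before $\mathcal F$ is applied, the environment can be said to end before $\phi$ or after it, and the Bellman update changes with this *agent-environment boundary*. Jiang proposed replacing such premises with boundary-invariant ones, and developed the proposal for Fitted Q-Iteration.

Does the number of episodes also depend on the boundary?

Take two modellers who use the same class and the same pre-processing. The first assumes that $\phi(x)$ is the state of an MDP for which $\mathcal F$ is complete. The second assumes that $x$ is the state of an MDP for which $\mathcal F\circ\phi$ is complete.

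The second modeller admits more environments, but the extra freedom looks harmless. Whatever $\phi$ discards has no effect on $Q^\star$ or on the backup of any function in the class, and $\mathcal F\circ\phi$ is only $\mathcal F$ with some points of its domain duplicated. Known results support this impression. Bounds in terms of the eluder dimension are the same for both modellers (Jin et al., 2021), and for tabular classes the regret depends on the number of aggregated states rather than raw states (Dong et al., 2019).

We show that the first modeller may need a constant number of episodes while the second needs exponentially many (Theorem 5). The pre-processing step merely sorts a pair. An environment that forgets the order of the pair cannot tell a choice made by the agent from one made by chance, and the agent can use this to steer toward rare states (Section 3). To derive the necessary structure from completeness, we show that closure under the Bellman update can encode a list of prescribed constraints on the dynamics (Section 4). Section 5 combines the two ideas, and Section 6 discusses consequences and related work.

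## 2 Preliminaries

**Markov Decision Processes.** An episodic MDP has finite layers of states $\mathcal X_1,\dots,\mathcal X_H$, a finite action set $\mathcal A$, and an initial distribution on $\mathcal X_1$. Taking action $a$ in $x\in\mathcal X_h$ produces a random reward $r\in[0,10]$ and, if $h<H$, a state $x'\in\mathcal X_{h+1}$. Write $V_f(x)=\max_a f(x,a)$ and

$$(\mathcal T_hf)(x,a)=\mathbb E[r+V_f(x')\mid x,a].$$

A policy $\pi$ is $\alpha$-optimal if its expected return $v^\pi$ is at least $v^\star-\alpha$, where $v^\star$ is the optimal return.

**Value-function Approximation.** A *problem* consists of layers $\mathcal S_1,\dots,\mathcal S_H$, an action set, a distribution $d_0$ on $\mathcal S_1$, and finite classes $\mathcal F_h\subset(\mathcal S_h\times\mathcal A\to[0,10])$. All of these are known to the learner. We put $\mathcal F=\prod_{h\le H}\mathcal F_h$ and $\mathcal F_{H+1}=\{0\}$.

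**Boundaries.** A *boundary* is a layered set $\mathcal X$ with a layer-preserving surjection $\phi:\mathcal X\to\mathcal S$. Its *width* is $\max_s|\phi^{-1}(s)|$. Width 1 gives the usual formulation on $\mathcal S$, and width 2 means that $\phi$ discards one bit.

An *environment* under this boundary is an MDP on $\mathcal X$ with $\phi(x_1)\sim d_0$. We identify $f$ with $f\circ\phi$, and say that an episode visits $s$ when it visits $\phi^{-1}(s)$. The *inherent Bellman error* of the environment is

$$\max_{h\le H}\ \max_{f\in\mathcal F_{h+1}}\ \min_{g\in\mathcal F_h}\|\mathcal T_hf-g\|_\infty ,$$

with the norm taken over $\mathcal X_h\times\mathcal A$. The environment is *complete* if this error is zero.

**Learning Protocols.** An online learner starts each episode from the initial distribution and eventually outputs a policy. A learner *with resets* may also start an episode from any state of $\mathcal X$ that it has already visited.

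## 3 Case Study: Sorting Two Tokens

We first describe the mechanism without function approximation.

### 3.1 Setting

Let $\mathbb F_q$ be a large finite field. A *token* is a pair $(u,v)\in\mathbb F_q^2$, with *row* $u$ and *column* $v$. The environment holds a secret $y\in\mathbb F_q$ and an offset $z_u\in\mathbb F_q$ for each row. The *label* of $(u,v)$ is $z_u+vy$. This is Shamir's (1979) secret sharing: two labels from different columns of one row determine $y$, while labels from distinct rows reveal nothing when the offsets are random.

In each episode the agent receives a uniformly random token $c_0$. It may guess $y$, and is paid if it is right. Alternatively, it may name a token $c_1$. The pair is then sorted, and the environment selects one of the two tokens by an unknown rule and displays its label. Pre-processing that forgets order does occur in practice, for example the pixelwise maximum of consecutive frames in Mnih et al. (2015).

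### 3.2 Two Boundaries

**Sorting in the Environment.** The state is the sorted pair, so the selection rule can depend only on it. If $c_1$ is uniformly random, symmetry shows that it is selected with probability at least $1/2$. Now let the agent draw one random row and name a random token from that row in each of two episodes. By Jensen's inequality, both are selected with probability at least $1/4$. A constant number of episodes therefore reveals $y$, whatever the rule is.

**Sorting in the Agent.** The state is the ordered pair, so the rule "always select $c_0$" is allowed. The agent then sees labels of random tokens only, and waits about $\sqrt q$ episodes for a row to repeat.

Two tasks remain. We need a small class whose completeness forces the environment to have this form, even though there are $q$ unknown offsets. We also need that class to be complete for every selection rule.

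## 4 Encoding Constraints by Completeness

Completeness says that $\mathcal T_hf$ is some member of $\mathcal F_h$, without saying which. We can recover that information from the identity $\mathcal T_h(f+t)=\mathcal T_hf+t$, which holds for every constant $t$. If only the intended functions in $\mathcal F_h$ come in pairs that differ by $t$, then the pair $(f,f+t)$ must be mapped to one of those pairs.

For $j\in[J]$ and $h\in[H]$, let $G_{j,h}$ be a finite, possibly empty set of integer-valued functions on $\mathcal S_h\times\mathcal A$. We call $(G_{j,h})_h$ the $j$-th *chain*. Define

$$t_j=\frac14+\frac{j}{8J},\qquad \mathcal F_h=\bigcup_{j\in[J]}\{g,\ g+t_j:\ g\in G_{j,h}\}.\tag{1}$$

**Lemma 1.** *Consider the class (1) and an environment under any boundary.*

*(i) Suppose the inherent Bellman error is $\epsilon<1/(16J)$. Then for all $j$, all $h<H$ and all $g\in G_{j,h+1}$, some $g'\in G_{j,h}$ satisfies $\|\mathcal T_hg-g'\|_\infty\le\epsilon$.*

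*(ii) If $\mathcal T_H0\in\mathcal F_H$ and $\mathcal T_hG_{j,h+1}\subseteq G_{j,h}$ for all $j$ and all $h<H$, then the environment is complete.*

The proof is in Appendix A. A chain may contain exponentially many functions, while the tolerance depends only on the number of chains.

## 5 Case Study: An Exponential Gap under Completeness

### 5.1 Setting

Fix integers $B\ge1$ and $n$ such that $k=B+1$ and $q=2^n$ satisfy $q\ge8k^4$. Write elements of $\mathbb F_q$ as $n$-bit strings, so that addition is bitwise. The action set is $\{0,1\}$. Let $L=2nB+1$ and $H=L+4$.

The initial state is $(c_0,\emptyset)$, where $c_0$ is a uniformly random token. The first $L$ actions spell a word. If its first bit is 0, the next $n$ bits are read as a guess $y'$. Otherwise the remaining bits are read as tokens $c_1,\dots,c_B$, and $m=(m_1,\dots,m_k)$ denotes the sorted list of $c_0,\dots,c_B$.

The set $\mathcal S$ contains all states of the forms below. The table gives the intended dynamics for parameters $y$ and $z=(z_u)_u$.

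| Layer | State | Action | Reward | Next state |
|---|---|---|---|---|
| $h<L$ | $(c_0,w)$, $w\in\{0,1\}^{h-1}$ | $a$ | $5\cdot\mathbb 1[h=1,\ a=0]$ | $(c_0,wa)$ |
| $L$ | $(c_0,w)$, $w\in\{0,1\}^{L-1}$ | $a$ | 0 | $\mathsf{guess}(y')$ or $\mathsf{bag}(m)$, as $wa$ specifies |
| $H-3$ | $\mathsf{bag}(m)$ | any | 0 | $\mathsf{pick}(m,i)$ for some $i\in[k]$ |
| $H-3,\ H-2$ | $\mathsf{guess}(y')$ | any | 0 | $\mathsf{guess}(y')$ |
| $H-2$ | $\mathsf{pick}(m,i)$ | 0 | 0 | $\mathsf{token}(m_i)$ |
| $H-2$ | $\mathsf{pick}(m,i)$ | 1 | 2 | $\mathsf{sink}$ |
| $H-1$ | $\mathsf{token}(u,v)$ | any | 0 | $\mathsf{label}(u,v,z_u+vy)$ |
| $H-1$ | $\mathsf{guess}(y')$ | any | $3\cdot\mathbb 1[y'=y]$ | $\mathsf{sink}$ |
| $H-1$ | $\mathsf{sink}$ | any | 0 | $\mathsf{sink}$ |
| $H$ | $\mathsf{label}(u,v,\ell)$, $\mathsf{sink}$ | any | 0 | none |

A *reference environment* is an environment, under any boundary, that obeys the table for some $(y,z)$. Its choice of $i$ may be random and may depend on the current state in $\mathcal X$ and the action. Its optimal value is 8, attained by guessing $y$.

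### 5.2 The Function Class

Partition each layer into *cells*. The $\mathsf{pick}$ states with a common $m$ form a cell, the $\mathsf{label}$ states with a common token form a cell, and every other cell is a singleton. The table assigns each $(s,a)$ a successor cell $\sigma(s,a)$ that does not depend on $y$, $z$ or the selection rule.

Name the cells of each layer by distinct strings of $D=2nk+1$ bits. Let $\beta_b(s)$ be the $b$-th bit of the name of the cell containing $s$, and let $\beta_0\equiv0$. We regard functions of the state as action-independent functions of $(s,a)$.

For $h\le H-2$, let $R_h=\{r_h\}$, where $r_h$ is the reward function in the table. Let $R_{H-1}=\{r^y:y\in\mathbb F_q\}$, where $r^y$ is the reward function of layer $H-1$ when the secret is $y$. We use two kinds of chains.

**Chains for the Known Dynamics.** For each $h<H$ and $b\in\{0,\dots,D\}$, start a chain with

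$$G_{j,h+1}=\{\beta_b\},\qquad G_{j,h}=\{r+\beta_b\circ\sigma:\ r\in R_h\}.$$

**Chains for the Labels.** Let $\lambda_{u,b}$ equal $1+\mathrm{bit}_b(\ell)$ on the states $\mathsf{label}(u,v,\ell)$ of row $u$, and 0 elsewhere. For $\zeta,y\in\mathbb F_q$, let $g_{u,b}^{\zeta,y}$ equal $1+\mathrm{bit}_b(\zeta+vy)$ on the states $\mathsf{token}(u,v)$ of row $u$, and 0 elsewhere. For each $b\in[n]$, start a chain with

$$G_{j,H}=\{\lambda_{u,b}:u\in\mathbb F_q\},\qquad G_{j,H-1}=\{r^y+g_{u,b}^{\zeta,y}:\ u,\zeta,y\in\mathbb F_q\}.$$

Each of these functions involves one row only. This keeps the class small, while the common reward $r^y$ ties all rows to the same secret.

Every chain is empty in the layers after the two just specified. We extend it to the earlier layers by $G_{j,h}=\bar{\mathcal T}_hG_{j,h+1}$, where

$$(\bar{\mathcal T}_hg)(s,a)=r_h(s,a)+V_g(\sigma(s,a)),\qquad h\le H-2.\tag{2}$$

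Formula (2) requires $V_g$ to be constant on cells. This is the purpose of action 1 at the $\mathsf{pick}$ states: it attains the maximum in $V_g$, and so hides the selected token from the Bellman update.

Finally, define $\mathcal F$ by (1). There are $J=(H-1)(D+1)+n\le3HD$ chains, and $|\mathcal F_h|\le2Jq^3$.

### 5.3 Analysis

The first two lemmas show that completeness essentially means obeying the table. They hold at every width. All proofs for this section are in Appendix B.

**Lemma 2.** *The class $\mathcal F$ is well defined and has values in $[0,10]$. Every reference environment is complete.*

Given $(y,z)$, call an episode *faithful* if all its state transitions agree with the table. Put

$$\epsilon_0=\frac1{6000\,k^3nDH}.$$

**Lemma 3.** *Suppose an environment has inherent Bellman error $\epsilon\le\epsilon_0$. Then there exist $y$ and $z$ such that the mean rewards in layers $h<H$ are within $\epsilon$ of the table, and under any policy an episode is faithful with probability at least $1-\xi$, where $\xi=6nDH\epsilon\le1/(1000k^3)$.*

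The width enters only through the next lemma. An environment with $B$ states per list cannot reliably remember which of $B+1$ positions holds the initial token.

**Lemma 4.** *Consider any environment under a boundary of width at most $B$. Let the agent draw $c_1,\dots,c_B$ independently and uniformly, play the word $1c_1\cdots c_B$, and then play 0. Let $m$ be the sorted list of $c_0,\dots,c_B$. The probability that these tokens are distinct, and that the episode visits $\mathsf{bag}(m)$ followed by $\mathsf{pick}(m,i)$ with $m_i=c_0$, is at most $B/k$.*

We can now state the main result.

**Theorem 5.** *The problem above has two actions, horizon $2nB+5$ and $\log|\mathcal F_h|=O(n)$. It has the following properties.*

*(a) One online learner, using $48(B+1)^3$ episodes, outputs a $0.01$-optimal policy with probability at least $0.9$ in every environment of width at most $B$ and inherent Bellman error at most $\epsilon_0$. In complete environments, "$0.01$-optimal" can be replaced by "optimal". The learner observes only $\phi(x)$ and chooses all its actions before seeing any data.*

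*(b) There is a boundary of width $B+1$ and a family of complete environments under it, with deterministic transitions and rewards, such that the following holds. Any learner using at most $2^{n/2-1}$ episodes outputs a $1$-optimal policy with probability less than $1/4$ in some member of the family. This remains true if the learner knows the family, observes $x$, and has resets.*

For $B=1$ we have $\log|\mathcal F|=O(H^2)$, and the two bounds are $384$ and $2^{(H-9)/4}$. This gap is as large as possible up to the constant in the exponent. Under any boundary, completeness implies $Q^\star\in\mathcal F$, and importance sampling with uniform actions evaluates all greedy policies to constant accuracy from $2^H\mathrm{poly}(H,\log|\mathcal F|)$ episodes (cf. Kearns et al., 1999).

For general $B$, the theorem shows that a guarantee for all boundaries up to a given width need not extend to the next width.

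## 6 Further Discussions

### 6.1 A Limit on Boundary-Invariant Analyses

Redescribing a fixed environment cannot make it harder. What changes in Theorem 5 is how much the assumption of completeness tells the learner. One might hope to capture the difference by adding boundary-invariant assumptions.

The criterion of Jiang (2019, Claim 3) permits expectations under the data distribution and under *admissible* policies. At each step, such a policy is greedy for one function in $\mathcal F_h$ or for the pointwise maximum of two. These expectations cannot separate our easy environments from the hard ones.

**Proposition 6.** *Let $M$ belong to the family in Theorem 5(b), and let $\mu$ be any distribution on its state-action pairs. There is a complete environment $M'$ of width 1 such that:*

*(i) the law of $(\phi(x),a,r,\phi(x'))$ in $M$ under $\mu$ equals the law of $(s,a,r,s')$ in $M'$ under the image of $\mu$;*

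*(ii) every admissible policy induces the same law of pre-processed trajectories in $M$ and $M'$.*

The proof is in Appendix C. Now consider a guarantee that is valid under every boundary, and whose hypotheses and sample size depend on the environment only through these laws. If it covers all complete MDPs on $\mathcal S$, it also covers the hard family, so its worst-case sample size is exponential. Competing only with admissible policies does not help, because the optimal policy is admissible. Hence Theorem 5(a) has no counterpart of this form with a comparable bound.

This does not conflict with Jiang's treatment of Fitted Q-Iteration, which also assumes coverage. In our problem, no data distribution covers all $q$ guesses well.

### 6.2 Dimensions of a Function Class

Cardinality, covering numbers, pseudo-dimension, eluder dimension and sequential fat-shattering dimension all take the same value on $\mathcal F$ and $\mathcal F\circ\phi$. Let $d$ be any quantity with this property, and suppose that $\mathrm{poly}(d,H,|\mathcal A|,\log|\mathcal F|)$ episodes always suffice for constant accuracy under completeness. Theorem 5 then forces $d=2^{\Omega(H)}$ for a class that is learnable in 384 episodes. No such quantity characterizes polynomial learnability under completeness.

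### 6.3 Other Separations

The closest separation is that of Sun et al. (2019). They show that a learner who sees states only through a value class can be exponentially worse than one who is given a model class. In Theorem 5, both learners have the same class and assume completeness, and the learner who fails observes more.

Foster et al. (2022) and Jia et al. (2024) use large sets of indistinguishable states to make batch RL hard under realizability. Completeness fails in those constructions. Ours keeps it exactly, and needs only two copies of a state.

Appel and Kosoy (2025), Chen and Rakhlin (2025) and Liu et al. (2025) study environments that may vary adversarially within a set of constraints. All reference environments with the same $(y,z)$ have the same Bellman operator on $\mathcal F$. Our result therefore shows an exponential cost for relaxing a complete MDP to an arbitrary history-dependent environment with that operator.

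Several ingredients are borrowed. Hiding information behind observations that never repeat is standard, and is also how Jiang (2019) proves that realizability cannot be verified. Suboptimal actions that reveal the optimal one are familiar from structured bandits (Amin et al., 2011). Forgetting the origin of a message is used as a resource in cryptography by Ishai et al. (2006).

### 6.4 Scope

Our class is built for the purpose, and Lemma 1 relies on its not being closed under adding constants. We do not know whether a similar gap occurs for classes with that closure property. The lower bound allows resets to visited states, but fails under a generative model, which could query two tokens of one row directly. Finally, we have separated assumptions rather than algorithms. We leave open whether, under a fixed boundary and completeness alone, observing $x$ can be exponentially more useful than observing only the values of $\mathcal F$ at $x$.

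## Appendix A: Proof of Lemma 1

Part (ii) follows from $\mathcal T_h(g+t_j)=\mathcal T_hg+t_j$.

For (i), both $g$ and $g+t_j$ belong to $\mathcal F_{h+1}$. Hence there are $f,f'\in\mathcal F_h$ with

$$\|\mathcal T_hg-f\|_\infty\le\epsilon,\qquad\|\mathcal T_hg+t_j-f'\|_\infty\le\epsilon .$$

Every member of $\mathcal F_h$ has a constant fractional part in $\{0,t_1,\dots,t_J\}$. Let $\tau$ and $\tau'$ be those of $f$ and $f'$. Evaluating at any point shows that $\tau'-\tau$ is within $2\epsilon<1/(8J)$ of $t_j$ modulo 1. Since every $t_l$ lies in $(1/4,3/8]$, there are three cases.

- If $\tau$ and $\tau'$ are both zero or both nonzero, then $|\tau'-\tau|<1/8$, and the distance to $t_j$ exceeds $1/8$.
- If $\tau'=0$ and $\tau=t_l$, then $t_j+t_l\in(1/2,3/4]$, and the distance is at least $1/4$.
- If $\tau=0$ and $\tau'=t_l$, the distance is $|j-l|/(8J)$.

Only the last case with $l=j$ is possible. Thus $f'=g'+t_j$ for some $g'\in G_{j,h}$, and $\|\mathcal T_hg-g'\|_\infty\le\epsilon$. ∎

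## Appendix B: Proofs of Section 5

**Proof of Lemma 2.** In layers before $H$, the only cells with more than one state consist of $\mathsf{pick}$ states. So (2) is well defined once we show that $V_g$ is constant on these cells for all $g\in G_{j,H-2}$.

This is clear when $g=\beta_b$. Otherwise $g=\bar{\mathcal T}_{H-2}g'$ for some $g'\in G_{j,H-1}$. Every such $g'$ has values in $[0,4]$, and is at most 2 on the $\mathsf{token}$ states and the sink. Therefore

$$V_g(\mathsf{pick}(m,i))=\max\{V_{g'}(\mathsf{token}(m_i)),\ 2+V_{g'}(\mathsf{sink})\}=2+V_{g'}(\mathsf{sink}),$$

which does not depend on $i$ and is at most 4.

Rewards vanish in layers $2,\dots,H-3$. Hence all chain functions in layers $h\ge2$ take integer values in $[0,4]$. All chain functions in layer 1 are backups of these, so

$$0\le f(s,1)<5\le f(s,0)<10\qquad\text{for all }f\in\mathcal F_1,\ s\in\mathcal S_1.\tag{3}$$

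Now take a reference environment. For $h\le H-2$, its operator $\mathcal T_h$ agrees with $\bar{\mathcal T}_h$ on every chain function. In layer $H-1$,

$$\mathcal T_{H-1}\beta_b=r^y+\beta_b\circ\sigma,\qquad \mathcal T_{H-1}\lambda_{u,b}=r^y+g_{u,b}^{z_u,y}.$$

Finally, $\mathcal T_H0=0=\beta_0\in\mathcal F_H$. Lemma 1(ii) gives completeness. ∎

**Proof of Lemma 3.** Since $J\le3HD$, we have $\epsilon<1/(16J)$, and Lemma 1(i) applies.

*Rewards.* The chains with $b=0$ show that for each $h<H$ the mean reward $\mathcal T_h0$ is within $\epsilon$ of a member of $R_h$. Let $r^y$ be this member for $h=H-1$. This defines $y$.

For an action-independent function $V$ on layer $h+1$, write

$$PV=\mathcal T_hV-\mathcal T_h0=\mathbb E[V(\phi(x'))\mid x,a].$$

Let $V$ be some $\beta_b$ or $\lambda_{u,b}$. Lemma 1(i), applied to the chain that starts at $V$, places $\mathcal T_hV$ within $\epsilon$ of a function $r'+g$. Here $r'\in R_h$, and $g\ge0$ is the second summand in the definition of that chain.

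Suppose $h=H-1$ and $r'=r^{y'}$ with $y'\ne y$. At any state over $\mathsf{guess}(y')$ we would have $PV\ge3-2\epsilon>2\ge\max V$, which is impossible. So in every layer $r'$ is the reward already identified, and

$$\|PV-g\|_\infty\le2\epsilon.\tag{4}$$

*Cells.* Apply (4) with $V=\beta_b$ and $g=\beta_b\circ\sigma$. From any state and action, the $b$-th bit of the next cell's name differs from that of $\sigma(s,a)$ with probability at most $2\epsilon$. Thus the event $E$ that the next state lies in $\sigma(s,a)$ has probability at least $1-2D\epsilon$.

*Labels.* Fix $u$ and $b$, and apply (4) with $V=\lambda_{u,b}$. It holds with $g=g_{u',b}^{\zeta,y}$ for some $u'$ and $\zeta$. At a token of row $u$ we have $PV\ge\Pr(E)>2\epsilon$, so $u'=u$.

Define the $b$-th bit of $z_u$ to be the $b$-th bit of $\zeta$. Because addition is bitwise, (4) says that at every state over $\mathsf{token}(u,v)$, and for either action,

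$$\big|P\lambda_{u,b}-1-\mathrm{bit}_b(z_u+vy)\big|\le2\epsilon .$$

Let $W_b$ be the event that $E$ occurs and the $b$-th bit of the displayed label differs from $\mathrm{bit}_b(z_u+vy)$.

- If the correct bit is 1, then $2-\lambda_{u,b}\ge\mathbb 1_{W_b}$, so $\Pr(W_b)\le2\epsilon$.
- If it is 0, then $\lambda_{u,b}-1\ge\mathbb 1_{W_b}-\mathbb 1_{E^c}$, so $\Pr(W_b)\le2\epsilon+2D\epsilon$.

Each step therefore departs from the table with probability at most $2D\epsilon+n(2\epsilon+2D\epsilon)\le6nD\epsilon$. A union bound over the steps finishes the proof. ∎

**Proof of Lemma 4.** Fix a sorted list $m$ with distinct entries, and let $p_m$ be the probability that $c_0,\dots,c_B$ sort to $m$. The tokens are independent and uniform. For each $i$, the probability that they sort to $m$ and $c_0=m_i$ is therefore $p_m/k$.

Given the state $x$ in layer $H-3$ and the action 0, the next state is independent of the past. So the contribution of $m$ to the event in the lemma is at most

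$$\sum_{x\in\phi^{-1}(\mathsf{bag}(m))}\ \sum_{i=1}^k\frac{p_m}{k}\,\Pr[\phi(x')=\mathsf{pick}(m,i)\mid x,0]\ \le\ \frac{Bp_m}{k}.$$

Summing over $m$ gives the claim. ∎

**Proof of Theorem 5(a).** Let $y,z,\xi$ be given by Lemma 3.

*The learner.* Run $24k^3$ independent rounds of two episodes each. In a round, draw rows $u_1,\dots,u_B$ independently and uniformly. In each of its two episodes, draw fresh independent uniform columns $v_1,\dots,v_B$, set $c_l=(u_l,v_l)$, play $1c_1\cdots c_B$, and then play 0 to the end.

A round *succeeds* if its episodes end at $\mathsf{label}(u,v,\ell)$ and $\mathsf{label}(u,v',\ell')$ with a common row $u$ and $v\ne v'$. From the first successful round, compute $\hat y=(\ell-\ell')/(v-v')$, and output the policy that guesses $\hat y$. If no round succeeds, output any policy.

*Probability of success.* For $l\in[B]$, let $A_l$ be the event that an episode is faithful, its $k$ tokens are distinct, and it visits $\mathsf{token}(c_l)$. These events are disjoint. Within a single episode the tokens are independent and uniform, so Lemma 4 gives

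$$\sum_{l=1}^B\Pr(A_l)\ge1-\frac Bk-\xi-\frac{k^2}{2q^2}\ge\frac1{2k}.$$

Let $p_l=\Pr(A_l\mid u_1,\dots,u_B)$. Given the rows, the two episodes of a round are independent and identically distributed. By the Cauchy–Schwarz and Jensen inequalities, the probability that the same $A_l$ occurs in both is

$$\mathbb E\sum_lp_l^2\ \ge\ \frac1B\Big(\mathbb E\sum_lp_l\Big)^2\ \ge\ \frac1{4k^3}.$$

The probability that some index $l$ receives the same column twice is at most $B/q\le1/(8k^3)$. Thus a round succeeds with probability at least $1/(8k^3)$.

All rounds fail with probability at most $e^{-3}<0.05$. Some episode is unfaithful with probability at most $48k^3\xi<0.05$. Outside these two events, $\hat y=y$.

*Value of the output.* The mean reward in layer $H$ is within $\epsilon$ of some $f\in\mathcal F_H$. This function is action-independent and has values in $[0,3]$. Let $\omega=f(\mathsf{sink})$.

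Define the *nominal return* of an episode using the table's rewards for $h<H$ and using $f$ in layer $H$. Under any policy $\pi$, its expectation is within $H\epsilon$ of $v^\pi$. It always lies in $[0,13]$. On faithful episodes it is at most $8+\omega$, with equality when the agent guesses $y$. Hence

$$v^\star\le8+\omega+13\xi+H\epsilon,\qquad v^{\text{guess }y}\ge8+\omega-11\xi-H\epsilon .$$

The difference is at most $25\xi<0.01$, and is zero if $\epsilon=0$. ∎

**Proof of Theorem 5(b).** Form $\mathcal X$ from $\mathcal S$ by replacing each $\mathsf{bag}(m)$ with $k$ copies $\mathsf{bag}(m,i)$, and let $\phi$ forget $i$. Define $M_{y,z}$ by the table and two further rules:

- The step into layer $H-3$ sets $i$ to the first position of $c_0$ in $m$.
- The state $\mathsf{bag}(m,i)$ leads to $\mathsf{pick}(m,i)$.

Transitions and rewards are deterministic. By Lemma 2, every $M_{y,z}$ is complete.

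Draw $y$ and all $z_u$ independently and uniformly. It suffices to bound the average success probability of a learner that uses $N\le\sqrt q/2$ episodes. We may fix its internal randomness.

Draw $N$ initial tokens in advance, to be used in order whenever the learner asks for a fresh start. Resets return only to visited states, and every path through a bag retains its initial token. So the learner can see labels of these $N$ tokens only.

Their rows are distinct except with probability $N^2/(2q)\le1/8$. Condition on any such tokens. For every value of $y$, their labels are independent and uniform. Hence $y$ remains uniform after we also condition on the labels.

With tokens and labels fixed, the only feedback that depends on $y$ is the reward for a guess. Consider the run in which every guess is reported as wrong. It makes at most $N$ guesses and outputs a policy $\pi_0$, and neither depends on $y$. Unless $y$ is among those guesses, the actual run coincides with it.

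Let $\alpha(y')$ be the probability that $\pi_0$ enters $\mathsf{guess}(y')$. This probability does not depend on $(y,z)$, and $\sum_{y'}\alpha(y')\le1$. In $M_{y,z}$ we have $v^\star=8$ and $v^{\pi_0}\le5+3\alpha(y)$. So $\pi_0$ is 1-optimal only if $\alpha(y)\ge2/3$, which holds for at most one value of $y$.

Since $q\ge128$, the average success probability is at most $1/8+(N+1)/q<1/4$. ∎

## Appendix C: Proof of Proposition 6

Let $M=M_{y,z}$. Define $M'$ on $\mathcal S$ by the table, with the same $(y,z)$. From $\mathsf{bag}(m)$ under action $a$, it selects $i$ with probability proportional to $\mu(\mathsf{bag}(m,i),a)$, and selects arbitrarily if these weights all vanish. This is a reference environment, so it is complete by Lemma 2.

The selection rule gives (i) at the $\mathsf{bag}$ states. At every other state, the pre-processed transitions and the rewards of $M$ and $M'$ are identical.

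By (3), every function in $\mathcal F_1$, and every pointwise maximum of two of them, strictly prefers action 0. Thus every admissible policy begins its word with 0 and never enters a bag. The two environments agree on all such episodes, which proves (ii). ∎
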